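# Best-first budget allocation for the sample set quantile: twice the budget replaces an i.i.d. prior on the success rates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An initial design for black-box optimization can be built by clustering the solution space into $K$ groups and allocating independent samples among them so that the $r$th best value is small. This article proposes a best-first rule that only compares values and takes at most $2N$ samples when $K$ divides $N$. The rule is compared with an informed benchmark of budget $N$. The benchmark is given a threshold and the prior of the groups' rates of meeting it, and it acts optimally on whether each sample meets it. If the group distributions are drawn i.i.d. from any prior, the rule is at least as likely as the benchmark to collect $r$ values meeting the threshold. This holds for all thresholds at once, with no error term. No policy achieves it for all problem sizes with a budget factor below two. For arbitrary fixed groups, again with $K$ dividing $N$, a factor of eight suffices against a benchmark that knows the rates up to their labels. The same analysis shows that, in the Bernoulli bandit with any i.i.d. prior and $K$ dividing $N$, a prior-free greedy policy with $2N$ pulls stochastically dominates every policy with $N$ pulls.

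**KEYWORDS** Budget allocation; quantile minimization; initial designs; Bayesian bandits; instance optimality

## 1. Introduction

When a system can be evaluated only by an expensive simulation, an optimization algorithm gains much from starting with a few good solutions. Lin, Matta and Du (2021) turned this observation into an allocation problem. The feasible solutions are clustered into $K$ groups, for instance by a low-fidelity model (Xu *et al.*, 2016). A budget of $N$ evaluations is then divided among the groups to minimize the $r$th smallest sampled value, which is the $r/N$-quantile of the sample set. They solve an approximation of the problem for known distributions. For unknown normal distributions, they give a heuristic that concentrates on the best group as the budget tends to infinity.

An initial design, however, has a small budget, and little is known about the groups before it is built. All groups may be alike, many may be moderately good, or a single one may be excellent. Each situation calls for a different balance of exploration and exploitation. The question studied here is how much budget a single rule needs in order to do as well as the policies tailored to each of these situations.

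Several lines of work compare a policy with an oracle that knows every group. Cassel *et al.* (2023) bound the regret for functionals of the empirical distribution, including quantiles, under regularity conditions. The case $r=1$ is the extreme bandit problem (Cicirello and Smith, 2005). There, Nishihara *et al.* (2016) show that any policy can need $K$ times the budget of the oracle. An oracle is thus too strong a reference when $r$ is small relative to $K$.

A second line of work uses the Bayes-optimal policy as the reference. Berry and Fristedt (1980) characterize optimal strategies in some two-armed problems with a goal. Guha and Munagala (2013) approximate the optimal expected reward within constant factors. Sellke and Valiant (2026) prove that Thompson sampling makes at most twice the optimal expected number of mistakes. All these policies are given the prior.

A third line concerns greedy rules, which need no prior. Bayati *et al.* (2020) obtain regret rates for many-armed bandits with regular priors. Li *et al.* (2025) prove order-optimal sample sizes in large-scale ranking and selection, and Zhou *et al.* (2026) bound the regret of regularized greedy policies. Their boundary-crossing arguments are the model for our analysis of the proposed rule. The rule itself is a relative of greedy search on random trees (Aldous, 1992).

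To our knowledge, none of these works shows that one prior-free rule matches the Bayes-optimal probability of success at a finite budget. We obtain such a result by giving the uninformed rule more resources, an idea due to Sleator and Tarjan (1985) in online algorithms and to Bulow and Klemperer (1996) in auctions. The benchmark, defined in Section 2, is Bayes-optimal among policies that observe whether each value meets a given threshold. The contributions are the following, stated for $K$ dividing $N$.

1. For every i.i.d. prior, a closed-form lower bound on the benchmark's failure probability is derived (Theorem 1). A best-first rule with budget $2N$ meets this bound at every threshold (Theorem 2). This is the main result.
2. No policy can replace the factor two by a smaller constant valid for all problem sizes (Theorem 3).
3. For arbitrary fixed groups, a budget of $8N$ matches a benchmark that knows the groups' success rates up to their labels (Theorem 4).
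4. In the Bernoulli bandit with any i.i.d. prior, a greedy policy with $2N$ pulls stochastically dominates every policy with $N$ pulls (Corollary 1).

Section 2 defines the problem and the benchmark. Section 3 presents the lower bound, the rule and its guarantees. Section 4 gives two applications, and Section 5 concludes. Proofs omitted from the text are in Appendix A.

## 2. Notation and problem description

Fix integers $K\ge1$ and $N\ge r\ge1$, and write $m=r-1$. Group $k$ has cumulative distribution function $F_k$. The following assumption is in force throughout. No continuity or parametric form is required.

**Assumption 1.** *Given $F_1,\dots,F_K$, all sampled objective values are independent, and those from group $k$ have distribution $F_k$.*

A *policy* chooses groups sequentially, using past observations and possibly randomization. Its *budget* is an upper bound on its number of samples. Let $Q$ be the $r$th smallest sampled value, with $Q=\infty$ if there are fewer than $r$ samples. The number $r$ stays fixed when budgets are compared.

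Given a threshold $\tau$, a sample is a *success* if its value is at most $\tau$. The *profile* at $\tau$ is the vector $p$ of success rates $p_k=F_k(\tau)$. A policy *fails* if it obtains at most $m$ successes, that is, if $Q>\tau$. A policy is *binary* if it observes only which samples are successes. For a distribution $\Pi$ on $[0,1]^K$, the benchmark is

$$V_N(\Pi)=\min_{\text{binary policies with budget }N}\ \int P_p(\text{fail})\,\Pi(dp). \tag{1}$$

The minimum is attained by a deterministic policy that takes exactly $N$ samples. As a minimum of linear functions, $V_N$ is concave in $\Pi$. It is also the best guarantee that any policy, binary or not, can derive from knowing $\tau$ and $\Pi$.

**Proposition 1.** *Consider all priors on $(F_1,\dots,F_K)$ under which the profile at $\tau$ has law $\Pi$. Among policies with budget $N$ that observe the sampled values, the smallest worst-case value of $P(Q>\tau)$ over these priors is $V_N(\Pi)$.*

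*Proof of Proposition 1.* The optimal binary policy fails with probability $V_N(\Pi)$ under each of these priors. One of them has every $F_k$ supported on $\{\tau,\tau+1\}$, and under it every policy is binary. □

The remaining notation is listed below. Logarithms are natural, and $0\cdot\infty=0$.

| Symbol | Meaning |
|---|---|
| $B_{n,x}$ | a binomial variable with $n$ trials and success rate $x$ |
| $\mathrm{kl}(y,x)$ | $y\log\frac yx+(1-y)\log\frac{1-y}{1-x}$ |
| $\lambda(x)$ | $-\log(1-x)$, a convex function with $\lambda(0)=0$ |
| $\kappa(x)$ | $\lambda(x)/x$, an increasing function on $(0,1)$ |

The main bounds are expressed through the function

$$\psi_N(x)=\kappa(x)\,E(B_{N,x}-m)^+=N\lambda(x)\rho_N(x),\qquad \rho_N(x)=E\Big(1-\frac{m}{1+B_{N-1,x}}\Big)^+, \tag{2}$$

with $\psi_N(0)=0$ and $\psi_N(1)=\infty$. The two forms agree because $E[B_{N,x}f(B_{N,x})]=Nx\,Ef(1+B_{N-1,x})$ for every $f$. Both $\rho_N(x)$ and $\psi_N(x)$ are nondecreasing in $N$ and in $x$.

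## 3. Best-first budget allocation

Section 3.1 bounds the benchmark from below. Section 3.2 introduces a rule that meets this bound with twice the budget.

### 3.1. Lower bound when the prior is known

**Theorem 1.** *For every distribution $\nu$ on $[0,1]$,*

$$V_N(\nu^{\otimes K})\ \ge\ \Big(\int e^{-\psi_N(x)/K}\,\nu(dx)\Big)^{K}.$$

The proof introduces an adversary who forces failure by lowering success rates and pays for this in relative entropy. Such control representations are standard in large deviations (Dupuis and Ellis, 1997). The new step is to build the profile one level at a time. A group raised to a new highest rate imitates the group it replaces, and the total cost of this imitation telescopes to a multiple of $\psi_N$.

Fix a deterministic binary policy that takes $N$ samples. For a history $h$ of outcomes, let $n$ be the number of samples left, $j$ be $m$ minus the number of successes so far, and $A$ be the group sampled next. Write $h1$ and $h0$ for the two extensions of $h$. For $p\in[0,1)^K$, put $C_p(h)=\infty$ if $j<0$, put $C_p(h)=0$ if $n=0$ and $j\ge0$, and otherwise put

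$$C_p(h)=\min_{0\le y\le p_A}\big\{\mathrm{kl}(y,p_A)+y\,C_p(h1)+(1-y)\,C_p(h0)\big\}. \tag{3}$$

This cost is nonnegative. It is finite when $j\ge0$, since $y=0$ is allowed. Its value at the empty history is denoted by $C_p$.

**Lemma 1.** *(a) $P_p(\mathrm{fail})\ge e^{-C_p}$. (b) If $p\in[0,x]^K$ with $x<1$, then $C_p(h)\le-\log P(B_{n,x}\le j)$ for every $h$.*

*Proof of Lemma 1.* For $\beta_0>0$, $\beta_1\ge0$ and $q\in[0,1)$, the Gibbs variational formula reads

$$-\log\big(q\beta_1+(1-q)\beta_0\big)=\min_{0\le y\le1}\big\{\mathrm{kl}(y,q)-y\log\beta_1-(1-y)\log\beta_0\big\},$$

with minimizer $y=q\beta_1/(q\beta_1+(1-q)\beta_0)$. Taking $q=p_A$ and $\beta_i=e^{-C_p(hi)}$, induction on $n$ shows that the failure probability from $h$ is at least $e^{-C_p(h)}$. This gives (a).

For (b), let $j\ge0$ and take $\beta_i=P(B_{n-1,x}\le j-i)$. Since $\beta_1\le\beta_0$, the minimizer is at most $p_A$ and is feasible in (3). By induction,

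$$C_p(h)\le-\log\big(p_A\beta_1+(1-p_A)\beta_0\big)\le-\log\big(x\beta_1+(1-x)\beta_0\big)=-\log P(B_{n,x}\le j).\qquad\square$$

The cost of one step of imitation is controlled by an elementary inequality, proved in Appendix A.

**Lemma 2.** *For $0\le y\le x<1$ and $c\in[0,1]$, let $J(y,c,x)=\min_{y\le z\le x}\{\mathrm{kl}(z,x)+(z-y)\lambda(c)\}$. Then, for every $q\in[y,x]$,*

$$J(y,c,x)\le \mathrm{kl}(y,q)+(1-y)\,c\,\big(\lambda(x)-\lambda(q)\big).$$

The next lemma is the core of the argument. Its part (c) is needed only for Theorem 4.

**Lemma 3.** *Let $0\le x<1$ and $g\in[0,x]^K$. Let $p$ be a random profile taking finitely many values, with $g_k\le p_k\le x$ for all $k$.*

*(a) Suppose $p$ is obtained from $g$ by setting to $x$ the coordinates in a random set that contains each index with probability $w$. Then $EC_p\le(1-w)C_g+w\,\psi_N(x)$.*

*(b) $C_g\le\psi_N(x)$.*

*(c) If $w\ge0$ and $E[\lambda(p_k)-\lambda(g_k)]\le w\lambda(x)$ for all $k$, then $EC_p\le C_g+w\,\psi_{2N}(x)$.*

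*Proof of Lemma 3.* If $x=0$, then $C_p=C_g=0$, so let $x>0$. Suppose that $\bar x\in[x,1)$ and $v\ge0$ satisfy

$$EJ(y,c,p_k)\le v\,\mathrm{kl}(y,g_k)+w\,\kappa(\bar x)(\bar x-y)\,c\qquad\text{for all }k,\ y\in[0,g_k],\ c\in[0,1]. \tag{4}$$

Put $a(n,j)=E(B_{n,\bar x}-j)^+$. We claim that every history with $j\ge0$ satisfies

$$EC_p(h)\le v\,C_g(h)+w\,\kappa(\bar x)\,a(n,j). \tag{5}$$

Both sides vanish when $n=0$. For $n\ge1$, let $y$ attain the minimum defining $C_g(h)$, and let $c=P(B_{n-1,\bar x}\ge j)$. Neither number depends on $p$. Lemma 1(b) gives $C_p(h1)\le\lambda(c)$. Using any $z\in[y,p_A]$ in (3), together with $C_p(h0)\ge0$, we get

$$C_p(h)\le \mathrm{kl}(z,p_A)+(z-y)\lambda(c)+y\,C_p(h1)+(1-y)\,C_p(h0).$$

Minimize over $z$ and take expectations. Then apply (4) and the induction hypothesis. If $j=0$, then $y=0$ and the term with $h1$ is absent. The result is

$$EC_p(h)\le v\,C_g(h)+w\,\kappa(\bar x)\big[(\bar x-y)c+y\,a(n-1,j-1)+(1-y)\,a(n-1,j)\big].$$

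Since $c=a(n-1,j-1)-a(n-1,j)$, the bracket equals

$$\bar x\,a(n-1,j-1)+(1-\bar x)\,a(n-1,j)=a(n,j).$$

This proves (5). At the empty history it reads $EC_p\le vC_g+w\psi_N(\bar x)$.

(a) Take $\bar x=x$ and $v=1-w$. On a coordinate outside the random set, $J(y,c,g_k)\le\mathrm{kl}(y,g_k)$. On a coordinate inside it, apply Lemma 2 with $q=y$. Writing $u=(x-y)/(1-y)\le x$, we have $\lambda(x)-\lambda(y)=\lambda(u)$, so

$$J(y,c,x)\le(1-y)\,c\,\kappa(u)\,u\le\kappa(x)(x-y)\,c.$$

Hence (4) holds.

(b) Let $\mathbf x=(x,\dots,x)$. Lemma 1 and part (a) with $w=1$ give

$$C_g\le-\log P(B_{N,x}\le m)=-\log P_{\mathbf x}(\text{fail})\le C_{\mathbf x}\le\psi_N(x).$$

(c) Take $\bar x=1-(1-x)^2$ and $v=1$. For $y\le x$ we have $(\bar x-y)/(1-y)\ge x$, so $(1-y)\lambda(x)\le\kappa(\bar x)(\bar x-y)$. Lemma 2 with $q=g_k$ now gives (4). Finally, $\lambda(\bar x)=2\lambda(x)$, and $B_{N-1,\bar x}$ is stochastically at most $B_{2N-1,x}$. By (2), $\psi_N(\bar x)\le\psi_{2N}(x)$. □

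*Proof of Theorem 1.* We first show that every finitely supported distribution $\mu$ on $[0,1)$ satisfies

$$E_{p\sim\mu^{\otimes K}}\,C_p\le\int\psi_N\,d\mu. \tag{6}$$

For a point mass this is Lemma 3(b). Otherwise write $\mu=(1-w)\mu'+w\delta_x$, where $x$ is the largest support point and $\mu'$ has one support point fewer. Draw $g\sim\mu'^{\otimes K}$, and set each coordinate to $x$ independently with probability $w$. The result has law $\mu^{\otimes K}$. Lemma 3(a), applied for each $g$, gives (6) by induction on the size of the support.

Now let $\nu$ be finitely supported on $[0,1)$. Put $Z=\int e^{-\psi_N/K}d\nu$ and $d\mu=Z^{-1}e^{-\psi_N/K}d\nu$. By Lemma 1(a), Jensen's inequality and (6),

$$E_{\nu^{\otimes K}}P_p(\text{fail})\ge E_{\nu^{\otimes K}}e^{-C_p}=Z^K\,E_{\mu^{\otimes K}}\exp\Big(\frac1K\sum_k\psi_N(p_k)-C_p\Big)\ge Z^K.$$

The function $P_p(\text{fail})$ is a polynomial in $p$, and $e^{-\psi_N/K}$ is continuous on $[0,1]$. The inequality between the outer terms therefore extends to every $\nu$ by weak approximation. The policy was arbitrary, so the theorem follows. □

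### 3.2. Allocation strategy when the prior and the threshold are unknown

Algorithm 1 starts from equal allocation. It then selects, $m$ times, the best solution not selected before, and gives about $\Delta$ further samples to the group of that solution.

**Algorithm 1** (best-first allocation)

> **Input:** an integer $n_0\ge1$ and a real $\Delta\ge1$.
>
> Sample $n_0$ solutions from each group, and set $i_k=0$ for all $k$. Every solution is unmarked when sampled.
>
> **Repeat $m$ times:**
> 1. Mark the best unmarked solution, breaking ties arbitrarily. Let $k$ be its group.
> 2. Increase $i_k$ by one.
> 3. Sample from group $k$ until it has $n_0+\lfloor i_k\Delta\rfloor$ solutions.

Since $\sum_k i_k=m$ at the end, the budget is at most $Kn_0+m\Delta$. When $m=0$ the parameter $\Delta$ plays no role, and conditions on it should be ignored.

**Proposition 2.** *Fix $F_1,\dots,F_K$ and $\tau$, and let $p$ be the profile. Algorithm 1 satisfies the following.*

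*(a) If $\Delta=N/m$, then $P(Q>\tau)\le\exp\big(-\frac{n_0}{N}\sum_k\psi_N(p_k)\big)$.*

*(b) If $m\ge1$ and $\Delta>1$, then $P(Q>\tau)\le\big(\frac{1-\max_kp_k}{1-1/\Delta}\big)^{n_0}$.*

The idea is that one group whose successes keep paying for its own samples makes the whole design succeed. The probability of this event is bounded by the martingale argument familiar from ballot theorems.

*Proof of Proposition 2.* Generate an infinite sample sequence for each group in advance. Let $G_k$ be the event that, for every $i=0,\dots,m$, the first $n_0+\lfloor i\Delta\rfloor$ samples of group $k$ include at least $i+1$ successes.

On $G_k$, group $k$ contains an unmarked success before each selection and also at the end. All $m$ marked solutions are then successes, and one more success remains, so $Q\le\tau$. The events $G_k$ are independent, which gives

$$P(Q>\tau)\le\prod_kP(G_k^c). \tag{7}$$

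Fix a group with rate $x$. If $m=0$, then $P(G_k^c)=(1-x)^{n_0}=e^{-n_0\psi_N(x)/N}$, as required. Let $m\ge1$. Denote by $S_n$ the number of successes among the first $n$ samples, and put $X_n=n-\Delta S_n$. Let $T$ be the first time at which $X_n>0$, and put $\zeta=P(T<\infty,\ S_T\le m)$.

If $G_k$ is violated at $i$, then $n=n_0+\lfloor i\Delta\rfloor$ satisfies $S_n\le m$ and $X_n>n_0-1$. Each strict record of $X$ raises its running maximum by at most one. So at least $n_0$ strict records occur by time $n$, and each stretch leading to the next record contains at most $m$ successes. By the strong Markov property,

$$P(G_k^c)\le\zeta^{n_0}. \tag{8}$$

Let $R_n=1-S_n/n$. By exchangeability, $R_L,R_{L-1},\dots,R_1$ is a nonnegative martingale for every $L$. Moreover, $X_n>0$ exactly when $R_n>1-1/\Delta$. Doob's maximal inequality, with $L\to\infty$, gives $\zeta\le(1-x)/(1-1/\Delta)$. This proves (b).

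Now let $\Delta=N/m$. On the event defining $\zeta$, we have $\max_{n\le N}R_n\ge1-m/N$. This is clear if $T\le N$, and otherwise it follows from $S_N\le S_T\le m$. Doob's inequality, applied conditionally on $S_N$, gives

$$\zeta\le E\min\Big\{1,\frac{N-S_N}{N-m}\Big\}=1-\frac{E(S_N-m)^+}{N-m}.$$

Let $0<x<1$ and write $\rho=\rho_N(x)\in[0,1]$. By (2), $x\rho=E(S_N-m)^+/N$, and hence $x(1-\rho)=E\min\{S_N,m\}/N\le m/N$. Bernoulli's inequality $(1-x)^{1-\rho}\le1-x(1-\rho)$ yields

$$e^{-\psi_N(x)/N}=(1-x)^{\rho}\ge1-\frac{x\rho}{1-x(1-\rho)}\ge1-\frac{E(S_N-m)^+}{N-m}\ge\zeta.$$

The bound $\zeta\le e^{-\psi_N(x)/N}$ is immediate for $x\in\{0,1\}$. Together with (7) and (8), it proves (a). □

The same function $\psi_N$ governs both bounds, which leads to the main result.

**Theorem 2.** *Run Algorithm 1 with $n_0=\lceil N/K\rceil$ and $\Delta=N/m$. Its budget is at most $N+K\lceil N/K\rceil$, which equals $2N$ when $K$ divides $N$. Let $F_1,\dots,F_K$ be i.i.d. under an arbitrary prior, or conditionally i.i.d. given a latent variable. Let $\Pi_\tau$ be the law of the profile at $\tau$. Then*

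$$P(Q>\tau)\le V_N(\Pi_\tau)\qquad\text{for every }\tau.$$

*Proof of Theorem 2.* In the i.i.d. case, $\Pi_\tau=\nu^{\otimes K}$ for some $\nu$. Since $n_0/N\ge1/K$, Proposition 2(a) and Theorem 1 give

$$P(Q>\tau)\le\Big(\int e^{-\psi_N/K}d\nu\Big)^K\le V_N(\Pi_\tau).$$

In the conditionally i.i.d. case, average this inequality over the latent variable and use the concavity of $V_N$. □

The benchmark may use a different policy for each $\tau$, whereas Algorithm 1 is run once. If $K>N$, a budget of $2N$ still suffices: run the algorithm on $N$ of the groups. The benchmark can sample at most $N$ groups, and unsampled groups are interchangeable, so its value is the same as with $K=N$.

#### 3.2.1. Sharpness of the factor two

**Theorem 3.** *Let $1\le\gamma<2$, let $r$ be sufficiently large, and let $N=K=r^2$. For every policy with budget $\lfloor\gamma N\rfloor$, even one that observes the sampled values, there are an i.i.d. prior and a threshold $\tau$ such that*

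$$P(Q>\tau)\ge V_N(\Pi_\tau)+\frac{2-\gamma}{4}.$$

The proof uses two priors that look identical until a rare group is found. Under the first, a policy must spend about $N$ samples exploiting moderately good groups. Under the second, it must spend about $N$ samples opening new groups. The details are in Appendix A.

#### 3.2.2. Robustness to arbitrary groups

A given clustering need not resemble an i.i.d. draw. For a fixed profile $p$, let $U_p$ be the law of a uniformly random permutation of $p$. Then $V_N(U_p)$ is the failure probability of the best binary policy that knows all the rates but not which group has which. This is the order-oblivious form of instance optimality (Afshani *et al.*, 2017), used for best-arm identification by Chen *et al.* (2017).

**Theorem 4.** *Run Algorithm 1 with $n_0=\lceil6N/K\rceil$ and $\Delta=2N/m$. Its budget is less than $8N+K$, and at most $8N$ when $K$ divides $N$. For all fixed $F_1,\dots,F_K$ and every $\tau$, with profile $p$,*

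$$P(Q>\tau)\le V_N(U_p).$$

*If $p$ has at most two distinct entries, the same inequality holds with the parameters of Theorem 2.*

Lemma 3(a) is not enough here, because overwriting a group changes the collection of rates, which the benchmark knows. The proof in Appendix A instead inserts the highest rate by shifting rates along a random chain of groups. Each group rises only slightly in expectation, so Lemma 3(c) applies.

By the concavity of $V_N$, Theorem 4 also matches the benchmark under every exchangeable prior. In view of Theorem 3, the best constant in Theorem 4 lies between two and eight.

## 4. Applications

### 4.1. The Bayesian Bernoulli bandit

When the threshold is known, the problem is a Bernoulli bandit, and the rule can be made independent of $r$. Pull each arm $n_0=\lceil N/K\rceil$ times. Then make $N$ further pulls, each on an arm that maximizes $s_k/(e_k+1)$. Here $s_k$ counts all successes of arm $k$, and $e_k$ counts its pulls after the first stage. This is the D'Hondt apportionment rule with successes as votes. For $K=N$ it is the ordinary greedy policy.

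**Corollary 1.** *Suppose the arm means are i.i.d., or conditionally i.i.d., under any prior. The number of successes of this policy in its $N+K\lceil N/K\rceil$ pulls stochastically dominates that of every policy with $N$ pulls. In particular, its expected reward is at least the Bayes-optimal expected reward at horizon $N$.*

*Proof of Corollary 1.* Fix $r\le N$, and define $G_k$ as in Proposition 2 with $\Delta=N/m$. The proofs of Proposition 2 and Theorem 2 show that the probability that no $G_k$ occurs is at most the benchmark. It remains to check that $G_k$ forces at least $r$ successes. This is clear for $m=0$.

Let $m\ge1$, and suppose that $G_k$ holds but the final total is at most $m$. Throughout the second stage, and at its end, arm $k$ has had fewer than $n_0+\lfloor s_k\Delta\rfloor$ pulls. Thus $e_k+1\le\Delta s_k$, and the largest index is always at least $1/\Delta$. By considering its last pull, every other arm $l$ ends with $e_l\le\Delta s_l$. Summing over all arms gives $N+1\le\Delta m=N$, a contradiction. □

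### 4.2. Initial designs without an extra budget

When $r$ is large relative to $K$, a shorter first stage brings Algorithm 1 close to an oracle with the same budget. Let $H=\max_kF_k$. Then $H(Q)$ is the percentile of $Q$ within the group that is best at that level.

**Proposition 3.** *Let all $F_k$ be continuous, $r\ge2$ and $N>(\sqrt m+\sqrt K)^2$. With $n_0=\lfloor N/(K+\sqrt{Km})\rfloor$ and $\Delta=(N-Kn_0)/m$, Algorithm 1 has budget at most $N$ and*

$$E\,H(Q)\le\frac{(\sqrt{r-1}+\sqrt K)^2}{N}.$$

*Every policy with budget $N$, even one that knows all the $F_k$, has $E\,H(Q)\ge r/(N+1)$.*

The ratio of the two bounds tends to one as $K/r\to0$, whatever the distributions are.

### 4.3. A note on application

Algorithm 1 has $r$ sampling stages, each of which can be run in parallel. It estimates no parameters and is unchanged by strictly increasing transformations of the objective. With the parameters of Theorem 2, its design contains an equal allocation of at least $N$ samples, so it is never worse than that allocation.

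Theorems 2 and 4 concern knowledge about success rates. A correct model of the whole distribution, such as the normal model of Lin *et al.* (2021), can be worth more, because poor values may then reveal which group is good. No constant factor replaces knowledge of that kind, as the following example shows.

Take $r=1$, $\tau=0$ and $N\ge2K$, and give each group an independent uniform tag in $\{1,\dots,K\}$. Under prior $j$, each sample returns the tag of its group, except that a group tagged $j$ returns $0$ with probability $1/N$. A policy that knows $j$ can read all the tags and then stay with a group tagged $j$. It succeeds with probability at least $(1-e^{-1})(1-e^{-1/2})>0.24$. For any single policy with budget $\gamma N$, the run before the first zero does not depend on $j$. A union bound, averaged over $j$, shows that it succeeds with probability at most $\gamma/K$ for some $j$.

## 5. Conclusion

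This article determines the worst-case price of not knowing the threshold and an i.i.d. prior on the groups' success rates. Up to rounding of the first stage, the price is exactly a factor of two in budget, and a best-first rule attains it. The guarantee holds at finite budgets and for all thresholds at once.

Two questions remain open. The first is whether the factor eight for arbitrary fixed groups can be lowered to two. The second is whether a similar guarantee holds when objective values are observed with noise and the design is judged by the true values.

## Appendix A: Proofs

*Proof of Lemma 2.* If $c=1$ or $q=x$, take $z=y$. The claim follows from

$$\mathrm{kl}(y,x)-\mathrm{kl}(y,q)=y\log(q/x)+(1-y)\big(\lambda(x)-\lambda(q)\big),$$

whose first term is nonpositive, and is read as zero when $y=0$. Otherwise put

$$u=\frac{x-q}{1-q},\qquad z=y+\frac{(1-y)\,u\,(1-c)}{1-uc}.$$

Then $y\le z\le y+(1-y)u\le q+(1-q)u=x$. Direct substitution gives

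$$\frac{z-y}{(x-q)(1-c)}=\frac{1-z}{1-x}=\frac{1-y}{(1-q)(1-uc)}.$$

By the log-sum inequality, $z\log\frac zx\le y\log\frac yq+(z-y)\log\frac{z-y}{x-q}$. Therefore

$$\mathrm{kl}(z,x)+(z-y)\lambda(c)\le y\log\frac yq+(1-y)\log\frac{1-y}{(1-q)(1-uc)}=\mathrm{kl}(y,q)+(1-y)\lambda(uc).$$

Convexity gives $\lambda(uc)\le c\lambda(u)=c(\lambda(x)-\lambda(q))$. □

*Proof of Theorem 3.* Put $\varepsilon=r^{-1/3}$ and $q=(1+\varepsilon)r/N$. All $o(1)$ terms refer to $r\to\infty$ and are uniform over policies. Consider two i.i.d. priors.

- Under prior I, a group is *fair* with probability $\varepsilon$ and *barren* otherwise. A fair group returns $1$ with probability $q$ and otherwise returns $2$. A barren group always returns $2$. The threshold is $\tau=1$.
- Under prior II, the groups are drawn in the same way. Each is then replaced, independently with probability $1/N$, by a *perfect* group that always returns $0$. The threshold is $\tau=0$.

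To bound the two benchmark values $V_{\rm I}$ and $V_{\rm II}$, consider the policy that samples new groups until the first success and then stays with that group.

Under prior I, the waiting time is at most a geometric variable with mean $1/(\varepsilon q)\le\varepsilon^2N$. By Markov's inequality, it exceeds $\varepsilon N/4$ with probability at most $4\varepsilon$. Otherwise, the number of later successes is conditionally binomial, with mean at least $(1+\varepsilon/2)r$ and variance at most $2r$. By Chebyshev's inequality, it is below $r$ with probability at most $8\varepsilon$. Under prior II, it suffices to find a perfect group within $N-m$ samples. Hence

$$V_{\rm I}\le12\varepsilon=o(1),\qquad V_{\rm II}\le(1-1/N)^{N-m}=e^{-1}+o(1).$$

Now take any policy with budget $\lfloor\gamma N\rfloor$, and let $\delta_{\rm I}$ and $\delta_{\rm II}$ be its failure probabilities. Under prior I, let $T$ be its number of samples from fair groups and $D$ its number of distinct sampled groups. The expected number of successes is $qET$, and it is at least $r(1-\delta_{\rm I})$. Each newly sampled group is barren with probability $1-\varepsilon$, independently of the past, so $ET+(1-\varepsilon)ED\le\gamma N$. It follows that

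$$ED/N\le\gamma-1+\delta_{\rm I}+o(1).$$

Couple the two priors through the replacements. If none of the $D$ groups sampled under prior I is replaced, the two runs coincide and no zero is observed. By Jensen's inequality and $e^t\ge1+t$,

$$\delta_{\rm II}\ge(1-1/N)^{ED}\ge e^{-(\gamma-1+\delta_{\rm I})}-o(1)\ge e^{-1}(3-\gamma-\delta_{\rm I})-o(1).$$

Therefore

$$(\delta_{\rm I}-V_{\rm I})+e\,(\delta_{\rm II}-V_{\rm II})\ge2-\gamma-o(1).$$

Since $1+e<4$, one of the two differences is at least $(2-\gamma)/4$ for large $r$. □

**Lemma 4.** *Let $K\ge2$, $t=\lceil K/2\rceil$ and $0\le\ell_1\le\dots\le\ell_K$. There are an index $i\le t$ and a random permutation $L$ of the vector $\ell$ with the following property. With $\ell'=(\ell_1,\dots,\ell_{K-1},\ell_i)$, every $k$ satisfies*

$$L_k\ge\ell'_k\qquad\text{and}\qquad E(L_k-\ell'_k)\le2\ell_K/K.$$

*Proof of Lemma 4.* Put $\eta=\ell_K/t\le2\ell_K/K$, and let $i$ be the smallest maximizer of $\ell_j-j\eta$. For $j>t$ we have $\ell_j-j\eta\le-\eta\le\ell_1-\eta$, so $i\le t<K$.

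Build a random set $\mathcal R$, starting from $\{K\}$ and examining $j=K-1,\dots,i$ in turn. Let $j^+$ be the smallest element of $\mathcal R$ above $j$, and put $d_j=E(\ell_{j^+}-\ell_j)$. Add $j$ to $\mathcal R$ independently of earlier choices, with probability one if $d_j\le\eta$ and with probability $\eta/d_j$ otherwise. Then

$$E\big[(\ell_{j^+}-\ell_j)\mathbf 1\{j\in\mathcal R\}\big]=\min\{d_j,\eta\}. \tag{9}$$

We have $d_{K-1}=\ell_K-\ell_{K-1}$ and $d_{j-1}=\ell_j-\ell_{j-1}+(d_j-\eta)^+$. This is the queueing recursion of Lindley (1952). Unrolling it and using the choice of $i$ gives

$$d_i=\max_{j>i}\{\ell_j-\ell_i-(j-i-1)\eta\}\le\eta.$$

Thus $i$ always belongs to $\mathcal R$. Set $L_j=\ell_{j^+}$ for $j\in\mathcal R\setminus\{K\}$, and $L_j=\ell'_j$ for all other $j$. This shifts the entries of $\ell$ cyclically along $\mathcal R$, so $L$ is a permutation of $\ell$. Clearly $L\ge\ell'$, and (9) bounds the expected increments. □

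*Proof of Theorem 4.* If some $p_k=1$, Algorithm 1 cannot fail. So assume, after relabeling, that $p_1\le\dots\le p_K<1$, and put $t=\lceil K/2\rceil$. Fix a deterministic binary policy with $N$ samples. For any profile $g$, let $\bar C(g)$ be the average of $C_{\sigma g}$ over all permutations $\sigma$.

If $K\ge2$, apply Lemma 4 to $\ell_k=\lambda(p_k)$, and let $g=(p_1,\dots,p_{K-1},p_i)$. Lemma 4 raises $g$ to a random permutation of $p$ in a way that satisfies the hypothesis of Lemma 3(c), with $x=p_K$ and $w=2/K$. The hypothesis still holds after any fixed permutation of the coordinates. Averaging over these permutations gives

$$\bar C(p)\le\bar C(g)+\frac2K\psi_{2N}(p_K).$$

Perform this step $K-t$ times in all, sorting the profile each time. The original entries $p_1,\dots,p_t$ are never removed, so every inserted copy is at most $p_t$. The removed entries are therefore $p_K,\dots,p_{t+1}$, and the final profile lies in $[0,p_t]^K$. By Lemma 3(b),

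$$\bar C(p)\le\psi_N(p_t)+\frac2K\sum_{k>t}\psi_{2N}(p_k).$$

This also holds for $K=1$, when no step is needed. At least $K/2$ entries of $p$ are at least $p_t$, and $\psi_N\le\psi_{2N}/2$ by (2). Hence $\psi_N(p_t)\le\frac1K\sum_k\psi_{2N}(p_k)$. By Lemma 1(a) and Jensen's inequality, the policy fails under $U_p$ with probability at least $e^{-\bar C(p)}$. Consequently,

$$V_N(U_p)\ge\exp\Big(-\frac3K\sum_k\psi_{2N}(p_k)\Big).$$

Proposition 2(a), with $2N$ in place of $N$ and $n_0\ge6N/K$, bounds $P(Q>\tau)$ by the same expression.

Finally, suppose that a fraction $w$ of the entries of $p$ equal $x$ and the rest equal $q\le x$. Start from the constant profile $(q,\dots,q)$, and raise a uniformly random set of $wK$ coordinates to $x$. Lemma 3(a) and (b) give

$$\bar C(p)\le(1-w)\psi_N(q)+w\psi_N(x)=\frac1K\sum_k\psi_N(p_k).$$

The same argument then applies with the parameters of Theorem 2. □

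*Proof of Proposition 3.* Put $s=\sqrt m+\sqrt K$. The parameters satisfy

$$n_0\ge1,\qquad\frac1{n_0+1}\le\frac{s\sqrt K}{N},\qquad\frac1\Delta\le\frac{s\sqrt m}{N}<1,$$

and the budget is at most $Kn_0+m\Delta=N$. For $u\in(0,1)$, let $\tau_u$ be the largest point with $H(\tau_u)=u$. Then $H(Q)>u$ exactly when $Q>\tau_u$. By Proposition 2(b),

$$E\,H(Q)\le\frac1\Delta+\int_{1/\Delta}^1\Big(\frac{1-u}{1-1/\Delta}\Big)^{n_0}du\le\frac1\Delta+\frac1{n_0+1}\le\frac{s^2}{N}.$$

Under any policy, each sample is at most $\tau_u$ with conditional probability at most $u$. With budget $N$, the number of such samples is therefore stochastically at most $B_{N,u}$. Hence

$$E\,H(Q)\ge\int_0^1P(B_{N,u}\le m)\,du=\frac r{N+1}.\qquad\square$$
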